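# Which Conjunctive Queries Are Easy to Diversify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diversity problem asks for $k$ answers to a conjunctive query (CQ) that are far apart in Hamming distance. It is known to be NP-hard for a fixed query and W[1]-hard in $k$ for acyclic queries. We ask which queries cause this hardness. For the sum of the pairwise distances, with duplicates allowed, the answer depends on the *tour number* $c$: the largest number of free variables that a closed walk through the query visits exactly once.

For CQs of bounded fractional hypertree width, the problem is polynomial if $c\le 2$. In general it is solvable in randomized time $2^{O(ck)}$ times a polynomial in the input size, however many free variables there are. Every self-join-free CQ with $c\ge3$ is NP-hard in data complexity. For minor-closed classes of query graphs we obtain a complete trichotomy, in which W[1]-hardness arises from large stars and long cycles. For the minimum distance, and for unions of boundedly many CQs, we show that the fixed-parameter tractable minor-closed classes are exactly those of bounded component size, unless FPT = W[1].

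## 1 Introduction

A short query can have more answers than anybody will read. One remedy is to return only $k$ of them, chosen to differ as much as possible. Merkl, Pichler, and Skritek [MPS25] studied the following problem, for a class $\mathcal Q$ of queries and a diversity measure $\delta$.

> **Diverse$_\delta$-$\mathcal Q$**
>
> *Input:* A query $Q\in\mathcal Q$, a database $I$, a number $k$ in unary, and a threshold $d$.
>
> *Question:* Does $Q$ have $k$ pairwise distinct answers over $I$ whose diversity under $\delta$ is at least $d$?

Their measures aggregate the pairwise Hamming distances, for instance by the sum ($\delta_{\rm sum}$) or the minimum ($\delta_{\rm min}$). With $k$ as the parameter, they proved XP-membership and W[1]-hardness for acyclic CQs, and fixed-parameter tractability for every fixed query. They also proved NP-hardness for a fixed query consisting of one atom of arity five.

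Later work regained tractability by replacing the Hamming distance with an ultrametric [AMPR24], or by approximating a volume-based measure [AMPR25]. Algebraic methods give exact algorithms, but these are exponential in the number of free variables or in the required distance. Up to polynomial factors, $k$ tuples of an $m$-ary relation that differ everywhere can be found in time $2^{(m-2)k}$ [BHKK17]. For many problems, $k$ solutions at pairwise distance $d$ can be found in time $2^{d\binom k2}$ [EKW24].

We keep the measure and ask: *what in the shape of a query makes its answers hard to diversify?* The usual width measures do not tell us. Consider four families of queries without bound variables, with one binary atom and a separate relation for each edge of a graph. For the sum of distances, with duplicates allowed, they behave as follows.

| Graph, of unbounded size | Treewidth | Combined complexity |
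|---|---|---|
| path | 1 | polynomial |
| three paths glued at one end | 1 | NP-hard, randomized time $2^{O(k)}\cdot\mathrm{poly}$ |
| star | 1 | W[1]-hard [MPS25] |
| cycle | 2 | W[1]-hard |

One parameter explains all four rows. The *tour number* of a graph is the largest number of vertices that a closed walk visits exactly once. It is at most 2 for a path, the number of leaves for a nontrivial tree, and the length for a cycle. The tour number $\mathrm{tn}(Q)$ of a CQ is that of a graph $G(Q)$ on its free variables.

Our main classification applies to three problems, which we call *additive*.

- **Sum-$\mathcal Q$** is Diverse$_{\rm sum}$-$\mathcal Q$ with duplicates allowed. This variant is also studied in [MPS25], and it is the usual one for diverse solutions of graph problems [HKK+22].
- **Diverse$_{\rm pos}$-$\mathcal Q$** uses the measure $\delta_{\rm pos}$ of [AMPR25], which counts the different (variable, value) pairs in the chosen answers.
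- **Disjoint-$\mathcal Q$** asks for $k$ *disjoint* answers, meaning that any two differ on every free variable.

Disjoint-$\mathcal Q$ is the special case of the other two in which $d$ is as large as it can be. It is likewise a special case of Diverse$_\delta$-$\mathcal Q$ for $\delta_{\rm sum}$, $\delta_{\rm min}$, and every other measure that is ws-monotone in the sense of [MPS25]. Lower bounds for Disjoint-$\mathcal Q$ therefore hold for all these problems.

**Summary of results.** All upper bounds assume bounded fractional hypertree width.

- The additive problems are polynomial if $\mathrm{tn}(Q)\le2$. In general they are solvable in randomized time $2^{O(\mathrm{tn}(Q)\cdot k)}\cdot\mathrm{poly}$ in combined complexity (Theorems 4.1 and 4.3).
- They are NP-hard for every fixed self-join-free CQ with $\mathrm{tn}(Q)\ge3$. They are W[1]-hard for every class of self-join-free CQs in which a query of tour number at least $n$ can be constructed in time polynomial in $n$ (Theorems 5.2 and 5.3).
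- Let $G(Q)$ range over a minor-closed class. The additive problems are polynomial if the class omits the triangle and the star $K_{1,3}$, and NP-hard otherwise. They have randomized FPT algorithms if it omits some cycle and some star, and are W[1]-hard otherwise (Theorem 5.4).
- For $\delta_{\rm min}$, and for unions of boundedly many CQs, long paths are already hard. Here a minor-closed class is in FPT if it omits some path and some star, and is W[1]-hard otherwise (Theorem 6.2).

We do not fully classify $\delta_{\rm sum}$ with *distinct* answers. For that problem we obtain the same parameterized boundary as for Sum-$\mathcal Q$, but only when the gap between $d$ and its largest possible value is a second parameter (Corollary 6.3).

Several ingredients come from earlier work. Charging repeated values through priced copies, and the resulting flow algorithm for paths, follow Hanaka et al. [HKK+22]. Our general algorithm combines determinantal sieving [BHKK17, EKW24] with the tail-swapping argument of Lindström, Gessel, and Viennot [Lin73, GV85]. Related combinations are used for linkages in [EKW24], and tail swapping for systems of spiders appears in [RS21]. The new point is that a sieve on $O(\mathrm{tn}(Q))$ variables makes collisions cancel on all the others, for an arbitrary CQ. Our hardness proofs use the star construction of [MPS25] and a theorem of Slivkins [Sli10].

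**Structure.** Section 2 fixes notation, and Section 3 describes the graphs of small tour number. Section 4 contains the algorithms. Section 5 contains the lower bounds and the trichotomy. Section 6 treats the minimum distance, unions, and distinct answers. Section 7 lists open problems.

## 2 Preliminaries

*Basics.* We write $[k]=\{1,\dots,k\}$ and assume $k\ge2$. A CQ $Q(X)$ is an existentially quantified conjunction of atoms with a nonempty set $X$ of free variables. Each atom contains at least one variable and no constants. A *homomorphism* maps all variables to $\mathit{dom}(I)$ and sends every atom into $I$. An *answer* is the restriction of a homomorphism to $X$.

A CQ is *rigid* if the identity is the only map on its variables that sends each of its atoms to one of its atoms. Self-join-free CQs, in which no relation symbol occurs twice, are rigid.

*Graphs of a query.* In the Gaifman graph $H(Q)$, two variables are adjacent if they share an atom. The graph $G(Q)$ has vertex set $X$. Two free variables are adjacent in $G(Q)$ if $H(Q)$ has a path between them whose inner vertices, if any, are all bound. This construction is known from counting answers [CM15]. For $x\in X$, two other free variables are connected in $G(Q)-x$ if and only if they are connected in $H(Q)-x$.

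A *closed walk* is a cyclic sequence of vertices in which consecutive entries are adjacent. A single vertex also counts as a closed walk. The number $\mathrm{tn}(G)$ is the maximum, over all closed walks in $G$, of the number of vertices that occur exactly once. We set $\mathrm{tn}(Q)=\mathrm{tn}(G(Q))$.

**Fact 2.1.** *Let $F$ be a union of components of $H(Q)-x$, and let $h,h'$ be homomorphisms with $h(x)=h'(x)$. Exchanging their values on $F$ gives two homomorphisms. On each atom, the restrictions of $h$ and $h'$ are either kept or exchanged.*

Indeed, the variables of an atom either avoid $F$ or lie in $F\cup\{x\}$.

*Widths.* In all upper bounds, the CQs have fractional hypertree width at most a constant $w$, on which hidden constants may depend. This covers acyclic CQs and every fixed CQ. We use the assumption only through the following fact [GM14, Mar10, ANR16].

**Fact 2.2.** *Give each pair of an atom $A$ and a matching tuple a weight from a commutative semiring. Then $\sum_h\prod_A\mathrm{weight}(A,h|_A)$, summed over all homomorphisms $h$, can be computed with polynomially many steps and semiring operations.*

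In particular, we can test in polynomial time whether some homomorphism satisfies given restrictions on single variables.

*Complexity.* Unless stated otherwise, we consider combined complexity with parameter $k$. By $\mathrm{poly}$ we mean a polynomial in $|Q|$, $|I|$, and $k$. Our randomized algorithms never accept a no-instance, and they accept a yes-instance with probability at least $1/2$.

## 3 The Tour Number

A vertex of degree at least three, or a cycle, gives tour number at least 3. A closed walk in a path visits every vertex strictly between its two extreme vertices at least twice. Hence $\mathrm{tn}(G)\le2$ if and only if every component of $G$ is a path.

The next lemma serves both the algorithm and the lower bounds. Part (a) is a version of the known structure of graphs whose spanning trees have few leaves (cf. [KW91]).

**Lemma 3.1.** *Let $G$ be connected with at least two vertices, and let $c=\mathrm{tn}(G)$. In polynomial time we can compute a spanning tree $T$, with $\ell$ leaves, and a vertex set $K$ with the following property.*

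*(a) $|K|\le10\ell$, every vertex outside $K$ has degree two in $G$, and $G-K$ consists of at most $2\ell$ paths, called* threads.

*Call a thread* cyclic *if it lies on a cycle. Let $\lambda$ be the largest number of vertices of a cyclic thread, or $0$ if there is none. Let $B$ be the union of $K$ and all cyclic threads. Then:*

*(b) $|B|\le12c$.*

*(c) For $x\notin B$, the graph $G-x$ has exactly two components, and both meet $B$.*

*(d) $c\le2\ell(\lambda+7)$.*

*Proof.* (a) Start with any spanning tree. Exchange a tree edge for a non-tree edge as long as this gives a spanning tree with more leaves, and let $T$ be the result. Let $K_0$ be the set of vertices whose degree in $T$ is not two. Then $|K_0|<2\ell$, and $K_0$ cuts $T$ into fewer than $2\ell$ paths. Let $K$ consist of the vertices at distance at most two from $K_0$ in $T$. Thus $|K|\le2\ell+4\cdot2\ell$.

It remains to show that no $u\notin K$ lies on a non-tree edge $uv$. Otherwise, let $u,u_1,u_2$ be the first vertices of the tree path from $u$ to $v$. All three have degree two in $T$. Exchange $u_1u_2$ for $uv$. If $u_2=v$, then $u_1$ becomes a leaf and no leaf is lost. If $u_2\ne v$, then $u_1$ and $u_2$ become leaves and only $v$ can be lost. Both cases contradict the choice of $T$.

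(b) Walking around $T$ visits each leaf once, so $\ell\le c$. Next, select each fundamental cycle of $T$ independently with probability $1/2$, and let $E_1$ be the symmetric difference of the selected cycles. All degrees in $E_1$ are even, and every edge that lies on a cycle belongs to $E_1$ with probability $1/2$.

Take the edges of $E_1$ once and all other edges of $G$ twice. This multigraph has an Euler tour. A vertex of a cyclic thread has both its edges in $E_1$ with probability $1/2$, and the tour then visits it exactly once. So the cyclic threads have at most $2c$ vertices in total, and $|B|\le10c+2c$.

(c) The vertex $x$ has degree two and lies on no cycle. Hence $G-x$ has two components, with the same vertex sets as those of $T-x$. Each contains a leaf of $T$.

(d) Among any three vertices of a non-cyclic thread, the middle one separates the other two. A closed walk through all three visits it at least twice. Therefore $c\le|K|+2\ell\max(\lambda,2)\le2\ell(\lambda+7)$. ∎

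## 4 Diversity of Queries with Small Tour Number

### 4.1 Slots and Prices

We first bring the additive problems into a common form. Fix integer prices $0=p_1\le\dots\le p_k\le k$. Given $k$ answers, possibly with duplicates, let $n(x,a)$ be the number of those that map $x$ to $a$. Define
$$\mathrm{cost}=\sum_{x\in X}\ \sum_{a\in \mathit{dom}(I)}\bigl(p_1+\dots+p_{n(x,a)}\bigr).$$
For $p_j=j-1$ we have $\delta_{\rm sum}=|X|\binom k2-\mathrm{cost}$. For $p_2=\dots=p_k=1$ we have $\delta_{\rm pos}=k|X|-\mathrm{cost}$. In both cases, cost zero means that the answers are disjoint.

Replacing a duplicate by a new answer never decreases $\delta_{\rm pos}$. Moreover, backtracking with Fact 2.2 finds $k$ distinct answers in polynomial time if they exist. So for all three problems it suffices to minimize the cost with duplicates allowed.

The cost adds up over the components of $H(Q)$, and a component without free variables only has to be satisfiable. We may therefore assume that $H(Q)$, and hence $G(Q)$, is connected.

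A *lifted value* is a pair $(a,j)\in \mathit{dom}(I)\times[k]$, and $j$ is its *slot*. A *lifted homomorphism* $h$ assigns lifted values to all variables such that

- the first coordinates form a homomorphism, and
- bound variables that share an atom have the same slot.

Its price $p(h)$ is the sum of the prices of the slots of its free variables. A *packing* is a $k$-tuple of lifted homomorphisms, any two of which have different lifted values on every free variable. Its price is the sum of their prices.

The least price of a packing equals the least cost. In one direction, give the $n(x,a)$ answers with value $a$ at $x$ the slots $1,\dots,n(x,a)$, and give all bound variables slot 1. In the other, a packing uses $n(x,a)$ different slots there, so the cost of its underlying answers is at most its price.

The lifted homomorphisms are the homomorphisms of a query with the same hypergraph as $Q$, in which every atom has its own relation of *lifted tuples*. The free variables of an atom form a clique of $G(Q)$, so there are at most $\mathrm{tn}(Q)$ of them. Thus each tuple has at most $k^{\mathrm{tn}(Q)+1}$ lifts. Facts 2.1 and 2.2 apply to this lifted instance.

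### 4.2 Tour Number at Most Two

**Theorem 4.1.** *For CQs of bounded fractional hypertree width and tour number at most 2, the additive problems are solvable in polynomial time.*

*Proof.* Here $G(Q)$ is a path $x_1,\dots,x_m$. Build a network with $m$ layers. Layer $i$ has a node $(a,j)$ of capacity one and cost $p_j$ for every $j\in[k]$ and every value $a$ that $x_i$ takes in some answer. Join $(a,j)$ in layer $i$ to $(a',j')$ in layer $i+1$ if some answer maps $(x_i,x_{i+1})$ to $(a,a')$. Fact 2.2 lets us compute this network in polynomial time.

Every path through all layers spells an answer. Indeed, suppose one homomorphism agrees with the path on $x_1,\dots,x_i$ and another agrees with it on $x_i,x_{i+1}$. Fact 2.1, applied at $x_i$, combines them into one that agrees on $x_1,\dots,x_{i+1}$. So the integral flows of value $k$ from the first layer to the last correspond to the restrictions of packings to $X$. A minimum-cost flow solves the problem. ∎

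### 4.3 The General Algorithm

Now suppose that $G(Q)$ is not a path. Take the set $B$ from Lemma 3.1 and fix $x_0\in B$. We exclude collisions on $B$ by determinants, at a cost of $2^k$ per variable. Collisions elsewhere will cancel in pairs.

We work in characteristic two, with the following indeterminates:

- $t$, which records the price;
- $y_{A,\tau}$ for every atom $A$ and lifted tuple $\tau$ of $A$;
- $\eta_{i,\alpha}$ and $\xi_{x,j,\alpha}$ for $i,j\in[k]$, $x\in B$, and every lifted value $\alpha$.

Define
$$W_i(h)=\eta_{i,h(x_0)}\;t^{p(h)}\prod_Ay_{A,h|_A},
\qquad
P=\sum_{(h_1,\dots,h_k)}\ \prod_{i=1}^kW_i(h_i)\prod_{x\in B}\det\bigl(\xi_{x,j,h_i(x)}\bigr)_{i,j\in[k]}.$$
The sum ranges over *all* $k$-tuples of lifted homomorphisms.

**Algorithm 4.2.**

- **Initialization:** Choose a field of characteristic two and polynomial size with at least $2k(|B|+1+\#\text{atoms})$ elements. Replace all indeterminates except $t$ by independent uniform elements of this field.
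- **Evaluation:** For every family $J=(J_x)_{x\in B}$ of subsets of $[k]$ and every $i\in[k]$, use Fact 2.2 to compute the polynomial in $t$
$$Z_i(J)=\sum_hW_i(h)\prod_{x\in B}\ \sum_{j\in J_x}\xi_{x,j,h(x)}.$$
- **Finalization:** Compute $\sum_J\prod_iZ_i(J)$. Return the least exponent of $t$ that has a nonzero coefficient, or $\infty$ if there is none.

**Theorem 4.3.** *For CQs of bounded fractional hypertree width, the additive problems are solvable in randomized time $2^{O(\mathrm{tn}(Q)\cdot k)}\cdot\mathrm{poly}$. On yes-instances, $k$ witnessing answers can be found within the same bound with probability at least $1/2$.*

We prove this through three lemmas. The first shows that the algorithm evaluates $P$.

**Lemma 4.4.** $P=\sum_J\prod_iZ_i(J)$.

*Proof.* For a $k\times k$ matrix $M$, expand $\sum_{S\subseteq[k]}\prod_i\sum_{j\in S}M_{ij}$. A map $f\colon[k]\to[k]$ contributes the product $\prod_iM_{i,f(i)}$ exactly $2^{k-|f([k])|}$ times. In characteristic two only permutations remain, so the expression equals $\det M$. Substitute it for each determinant in $P$. For fixed $J$, the sum over $(h_1,\dots,h_k)$ then factors into $\prod_iZ_i(J)$. ∎

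The second lemma is where the structure of the query enters.

**Lemma 4.5.** *The tuples that are not packings contribute zero to $P$ in total.*

*Proof.* Say that a tuple *collides* at $x\in X$ if $h_i(x)=h_j(x)$ for some $i\ne j$. If it collides at some $x\in B$, the determinant for $x$ has two equal rows, and the term vanishes.

Consider the tuples that collide somewhere, but nowhere in $B$. For such a tuple, let $x$ be the first free variable, in a fixed order, at which it collides. Let $(i,j)$ be the lexicographically first pair that collides at $x$. Let $F$ be the union of the components of $H(Q)-x$ that do not contain $x_0$. Exchange the values of $h_i$ and $h_j$ on $F$. By Fact 2.1, the result is again a tuple of lifted homomorphisms.

The exchange preserves the multiset of values at every variable, and it changes nothing at $x$. So the new tuple collides at the same variables and selects the same $x$ and $(i,j)$. The exchange is therefore an involution. By Lemma 3.1(c), $F$ contains a variable of $B$. Since $h_i$ and $h_j$ differ there, the involution has no fixed point.

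Paired tuples have equal terms. The factors $y$ are preserved by Fact 2.1, and the total price is preserved with the multisets of values. The factors $\eta$ are preserved because $x_0\notin F$. Each determinant is unchanged or has two rows swapped. In characteristic two, the two terms cancel. ∎

**Lemma 4.6.** *The coefficient of $t^s$ in $P$ is a nonzero polynomial if and only if there is a packing of price $s$.*

*Proof.* The "only if" direction follows from Lemma 4.5.

Conversely, let $(h_1,\dots,h_k)$ be a packing of price $s$. Reset the slot of every bound variable in $h_i$ to $i$. The price is unchanged, and now the $h_i$ differ pairwise on every variable, free or bound. The determinants in the term of this tuple are nonzero, since their entries are distinct indeterminates.

It suffices to show that no other tuple $(h'_1,\dots,h'_k)$ yields the same monomial in $\eta$ and $y$. The factors $\eta$ force $h'_i(x_0)=h_i(x_0)$. Suppose that $h'_i$ and $h_i$ agree on a variable $v$ of an atom $A$. The factors $y$ force $h'_i|_A=h_j|_A$ for some $j$. Then $h_j(v)=h_i(v)$, so $j=i$. As $H(Q)$ is connected, $h'_i=h_i$. ∎

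*Proof of Theorem 4.3.* Each coefficient of $P$ has degree at most $k(|B|+1+\#\text{atoms})$. By Lemmas 4.4 and 4.6, the returned value is never below the least price of a packing. By the Schwartz–Zippel lemma, it equals that price with probability at least $1/2$. Repetition makes the error small enough for all components and all calls below.

By Lemma 3.1(b), there are $2^{k|B|}\le2^{12\,\mathrm{tn}(Q)k}$ families $J$. To compute $Z_i(J)$, attach each factor that depends on a single variable to one atom containing that variable, and apply Fact 2.2. The lifted instance has size $k^{\mathrm{tn}(Q)+1}\cdot\mathrm{poly}$, and all degrees in $t$ are at most $k^2|X|$. This gives the time bound.

To find a packing of the optimal price $s$, order the free variables as $x_0,x_1,\dots$ so that every prefix is connected in $G(Q)$. For $r=0,1,\dots$, and within each $r$ for $i=1,\dots,k$, prescribe $h_i(x_r)$ as follows. Try all lifted values not yet prescribed at $x_r$, and keep one that still admits a packing of price $s$.

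For this test, restrict each sum $Z_i(J)$ to the homomorphisms that obey the prescriptions for $h_i$. All three lemmas remain valid provided that the involution respects the prescriptions. It does: a collision can occur only at a variable $x=x_{r'}$ with $r'\ge r$. All prescribed variables other than $x$ are then connected to $x_0$ in $G(Q)-x$, so they lie outside $F$. ∎

Both theorems extend to CQs with negation of bounded treewidth, with negated atoms included in $H(Q)$. Their arity is bounded, so each negated atom can be replaced by an atom over the complement relation.

## 5 Diversity of Queries with Large Tour Number

### 5.1 Embedding a Relation into a Query

Let $U\subseteq X$. For a component $D$ of $H(Q)-U$, let $N(D)$ be the set of its neighbors in $U$. The *scopes* of $U$ are the sets $N(D)$ and the variable sets of the atoms that lie entirely in $U$. A set $\mathcal C$ of assignments to $U$ is *closed* if it contains every assignment that agrees on each scope with some member of $\mathcal C$.

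**Lemma 5.1.** *Let $Q$ be rigid and $\mathcal C$ closed. From $Q$, $U$, $k$, and the projections of $\mathcal C$ to the scopes, we can compute in polynomial time a database over which $Q$ has $k$ disjoint answers if and only if $\mathcal C$ has $k$ disjoint members.*

*Proof.* For $z\in\mathcal C$ and $j\in[k]$, define
$$g_{z,j}(u)=(u,z(u))\quad\text{for }u\in U,\qquad g_{z,j}(v)=(v,z|_{N(D)},j)\quad\text{for }v\text{ in a component }D.$$
The database consists of the images of all atoms under all $g_{z,j}$. The variables of an atom lie in $U$, or in $D\cup N(D)$ for a single $D$. So the projections suffice to compute these images. If $z_1,\dots,z_k$ are disjoint, then $g_{z_1,1},\dots,g_{z_k,k}$ give disjoint answers.

Conversely, let $h$ be a homomorphism. Its first coordinates send atoms of $Q$ to atoms of $Q$, so by rigidity they form the identity. Hence $h$ agrees on each atom with some $g_{z,j}$. Let $z_h$ be given by the second coordinates of $h$ on $U$.

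Adjacent variables of a component $D$ carry the same second coordinate, so all of $D$ carries a single projection $z|_{N(D)}$. Each $u\in N(D)$ shares an atom with a variable of $D$, so $z_h(u)=z(u)$. Thus $z_h$ agrees with a member of $\mathcal C$ on every scope, and $z_h\in\mathcal C$. Disjoint answers give disjoint assignments $z_h$. ∎

We apply the lemma in two situations.

*Stars.* Let $U$ be a set of leaves of a tree in $G(Q)$ with at least three vertices. The inner vertices of the tree lie in a single component $D$ of $H(Q)-U$, and $N(D)=U$. Hence every $\mathcal C$ is closed.

*Rings.* An *$m$-ring* is a digraph with layers $V_1,\dots,V_m$, whose arcs go from $V_i$ to $V_{i+1}$, with indices modulo $m$. A *round* is a directed cycle with one vertex in each layer. Suppose a closed walk in $G(Q)$ visits $u_1,\dots,u_m$ once each, in this cyclic order, and let $U=\{u_1,\dots,u_m\}$. Then $u_i$ and $u_{i+1}$ are joined in $H(Q)$ by a walk with no inner vertex in $U$, so they share a scope. Hence the rounds of any $m$-ring, read as assignments to $U$, form a closed set.

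### 5.2 Data Complexity

**Theorem 5.2.** *For every fixed rigid CQ with tour number at least 3, the additive problems are NP-complete.*

*Proof.* Membership holds because $k$ is unary. By Lemma 5.1, it suffices to show that finding $k$ disjoint rounds in a 3-ring is NP-hard. We use the standard gadgets for 3-dimensional matching. We reduce from SAT with at most two occurrences of each literal, which is NP-hard [Tov84].

For a variable $v$, create $a_v,a'_v\in V_1$ and $b_v,b'_v\in V_2$. For a literal $L$, create *tips* $t^1_L,t^2_L\in V_3$. For a clause $C$, create $a_C\in V_1$ and $b_C\in V_2$. Add the arcs of the triangles
$$(a_v,b_v,t_v^1),\quad(a'_v,b'_v,t_v^2),\quad(a_v,b'_v,t_{\neg v}^1),\quad(a'_v,b_v,t_{\neg v}^2),$$
and of $(a_C,b_C,t_L^r)$ whenever $C$ contains the $r$-th occurrence of $L$. Arcs from $V_1$ to $V_2$ stay inside a gadget, and a tip lies in at most one listed triangle of each gadget. So there are no other rounds.

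Let $k=|V_1|$. Then $k$ disjoint rounds cover $V_1$. In the gadget of $v$, they use both tips of $v$ or both tips of $\neg v$; declare that literal false. The round through $a_C$ must use a tip of a true literal of $C$. Conversely, a satisfying assignment gives $k$ disjoint rounds in the same way. ∎

With Theorem 4.1, this determines the data complexity of the additive problems for every self-join-free CQ.

### 5.3 W[1]-Hardness

**Theorem 5.3.** *Let $\mathcal Q$ be a class of rigid CQs. Suppose that, given $n$, a query in $\mathcal Q$ of tour number at least $n$ can be computed in time polynomial in $n$. Then Disjoint-$\mathcal Q$ is W[1]-hard.*

*Proof.* Let $(\Gamma,k)$ be an instance of Independent Set. We prepare two equivalent instances.

The first is essentially that of [MPS25]. Each vertex $v$ gives a tuple with one coordinate for each edge $e$ of $\Gamma$. This coordinate is a special value $0$ if $v\in e$, and $v$ otherwise. Append three coordinates equal to $v$, and let $m_1$ be the total length. Sets of $k$ disjoint tuples correspond to independent sets of size $k$.

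For the second, we use that Edge-Disjoint Paths in acyclic digraphs is W[1]-hard in the number of terminal pairs [Sli10]. An FPT-reduction thus gives an equivalent instance of that problem with $k'$ pairs. Attach a private pendant arc to each terminal and pass to the line digraph. We now seek vertex-disjoint paths from distinct sources $s_i$ to distinct sinks $t_i$.

Put the sources into a first layer and the sinks into a last layer. Give every other vertex its own layer in between, in topological order. Subdivide the arcs that skip layers, and add the arcs $t_is_i$. The result is an $m_2$-ring, where we may assume $m_2\ge3$. It has $k'$ disjoint rounds if and only if the paths exist.

Let $m=\max(m_1,m_2)$, and compute $Q\in\mathcal Q$ with $\mathrm{tn}(Q)\ge2m(m+7)$. Apply Lemma 3.1 to the nontrivial components of $G(Q)$. By part (d), one of them has $\ell\ge m$ or $\lambda\ge m$.

If $\ell\ge m$, let $U$ consist of $m_1$ leaves of its spanning tree, and embed the first instance by Lemma 5.1.

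Otherwise, let $U$ consist of consecutive vertices $u_1,\dots,u_{m_2}$ of a cyclic thread, and embed the ring. There may be exponentially many rounds, so we must check that their projections can be computed. We claim that every scope has at most two elements.

- A scope that comes from an atom, or from a component $D$ without free variables, is a clique of $G(Q)$. But $U$ induces a path in $G(Q)$.
- If $D$ contains a free variable, then every $u\in N(D)$ has a neighbor in $G(Q)$ outside $U$. Hence $N(D)\subseteq\{u_1,u_{m_2}\}$.

Whether some round passes through two given vertices is decided by trying each vertex of $V_1$ and testing reachability layer by layer. So Lemma 5.1 applies in polynomial time. ∎

### 5.4 The Trichotomy

**Theorem 5.4.** *Let $\mathcal G$ be a minor-closed class of graphs and $w\ge2$. Let $\mathcal Q$ be the class of CQs of fractional hypertree width at most $w$ with $G(Q)\in\mathcal G$. Each additive problem for $\mathcal Q$ is*

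1. *in P, if $\mathcal G$ contains neither $K_3$ nor $K_{1,3}$;*
2. *NP-complete and solvable in randomized time $2^{O(k)}\cdot\mathrm{poly}$, if $\mathcal G$ contains $K_3$ or $K_{1,3}$ but omits some cycle and some star;*
3. *W[1]-hard, if $\mathcal G$ contains all cycles or all stars.*

*For the acyclic CQs in $\mathcal Q$, the same holds with "omits some star" in (2) and "contains all stars" in (3).*

*Proof.* In case (1), all components are paths, and Theorem 4.1 applies.

In case (2), $\mathcal G$ omits $C_s$ and $K_{1,s}$ for some $s\ge3$. Then $\ell,\lambda<s$ in Lemma 3.1. So the tour number is below $2s(s+7)$, and Theorem 4.3 applies. Membership in NP follows by guessing $k$ homomorphisms.

For the lower bounds in (2) and (3), take the self-join-free queries without bound variables that have one binary atom for each edge of a star or a cycle. They have width at most 2, and Theorems 5.2 and 5.3 apply.

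We turn to acyclic CQs. The star queries are acyclic, and a single ternary atom has the graph $K_3$. This gives the lower bounds. For the upper bound it suffices to show that $\lambda\le2$ for every acyclic $Q$.

Fix a join tree. For $x\in X$, take the nodes whose atom contains $x$, or contains a bound variable reachable from $x$ in $H(Q)$ through bound variables. These nodes form a subtree, and two such subtrees meet exactly when their variables are adjacent in $G(Q)$. So $G(Q)$ is chordal [Gav74]. A shortest cycle through a vertex of degree two has no chord, and is thus a triangle. For a vertex of a cyclic thread, this triangle contains the whole thread and a vertex of $K$. Hence $\lambda\le2$. ∎

The three cases have different complexity unless P = NP or W[1] has randomized FPT algorithms.

## 6 Minimum Distance, Unions, and Distinct Answers

The exchange in Lemma 4.5 preserves the multiset of values at each variable. It does not preserve individual distances, and it cannot mix answers to different disjuncts of a union. We now show that long paths are hard in both of these settings.

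For a union $Q=Q_1\vee\dots\vee Q_N$, let $G(Q)$ be the union of the graphs $G(Q_r)$. Let $b$ be the largest number of vertices in a component of $G(Q)$.

**Lemma 6.1.** *For unions of $N$ CQs of bounded fractional hypertree width, Diverse$_{\rm sum}$ and Diverse$_{\rm min}$ are in FPT with parameter $k+b+N$. The same holds if duplicates are allowed.*

*Proof.* Try all $N^k$ ways of choosing a disjunct $Q_{r_i}$ for each answer $\gamma_i$. The answer set of a disjunct is the product of its projections to the components of $G(Q)$. For a component $X'$, call a vector $e\in\{0,\dots,b\}^{\binom k2}$ *attainable* if there are answers $\gamma_i$ to $Q_{r_i}$ such that $\gamma_i$ and $\gamma_j$ differ on at least $e_{ij}$ variables of $X'$ for all $i<j$.

We compute the attainable vectors by color coding. In FPT time, construct a family of maps $\mathit{dom}(I)\to[kb]$ such that each set of at most $kb$ values is mapped injectively by one of them [NSS95]. For each map and each disjunct, Fact 2.2 tells us which color patterns $X'\to[kb]$ are realized by answers. A vector $e$ is attainable if and only if, for some map, there are realized patterns for $Q_{r_1},\dots,Q_{r_k}$ with pairwise distances at least $e$.

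The *type* $\theta$ of a component is its set of attainable vectors. Introduce integer variables $n_{\theta,e}\ge0$ for $e\in\theta$, and require $\sum_en_{\theta,e}$ to equal the number of components of type $\theta$. Put $d_{ij}=\sum_{\theta,e}n_{\theta,e}\,e_{ij}$. Require $\sum_{i<j}d_{ij}\ge d$ for the sum, or $d_{ij}\ge d$ for all $i<j$ for the minimum. To exclude duplicates, also require $d_{ij}\ge1$ for all $i<j$.

This integer program is feasible exactly when the desired answers exist. Its number of variables depends only on $k$ and $b$, so it can be solved in FPT time [Len83]. ∎

**Theorem 6.2.** *Let $\mathcal G$ be minor-closed, and consider queries with $G(Q)\in\mathcal G$.*

1. *If $\mathcal G$ omits some path and some star, then Diverse$_{\rm min}$ and Diverse$_{\rm sum}$ are in FPT for unions of boundedly many CQs of bounded fractional hypertree width.*
2. *Otherwise, Diverse$_{\rm min}$ is W[1]-hard for acyclic CQs, and Disjoint is W[1]-hard for unions of two acyclic CQs.*

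*Proof.* In case (1), degrees and path lengths are bounded. Hence so is $b$, and Lemma 6.1 applies. In case (2), if $\mathcal G$ contains all stars, both claims follow from Theorem 5.3. So assume that it contains all paths.

For the minimum, we use [FKU24, Theorem 2]: it is W[1]-hard in $k$ to decide whether an unweighted acyclic digraph has $k$ shortest $s$–$t$ paths whose arc sets have pairwise symmetric difference at least $d$. Let $x_i$ range over the arcs that occur at position $i$ of a shortest path. Let $R_i(x_i,x_{i+1})$ say that two such arcs are consecutive. The answers to this path query are the shortest paths. An arc can occur at only one position, so the symmetric difference of two paths has size twice their Hamming distance. We use the threshold $\lceil d/2\rceil$, where we may assume $d\ge1$.

For unions, let $(\Gamma,k)$ be an instance of Independent Set with edges $e_1,\dots,e_m$, where $m\ge2$. Put
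$$Q(x_0,\dots,x_m):=\Bigl(S(x_0)\wedge\bigwedge_{j=1}^{m-1}E(x_j,x_{j+1})\Bigr)\ \vee\ \Bigl(S'(x_0)\wedge\bigwedge_{j=1}^mU_j(x_j)\Bigr).$$
Let $S=[k]$ and $S'=\{0\}$, let $E$ be equality on the vertices of $\Gamma$, and let $U_j$ contain the two ends of $e_j$. The graph $G(Q)$ is a path plus an isolated vertex, so it lies in $\mathcal G$.

Because of $x_0$, any $k+1$ disjoint answers consist of $k$ answers to the first disjunct and one to the second. The former select $k$ different vertices. The latter selects, from each edge, an end outside this set. Such answers exist exactly when $\Gamma$ has an independent set of size $k$. ∎

Finally, we return to the sum with distinct answers. Call $g=|X|\binom k2-d$ the *gap* of an instance.

**Corollary 6.3.** *For CQs of bounded fractional hypertree width and bounded tour number, Diverse$_{\rm sum}$ has a randomized FPT algorithm with parameter $k+g$. For the classes in Theorem 5.4(3), it is W[1]-hard already with $g=0$.*

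*Proof.* A duplicate alone costs $|X|$. So if $g<|X|$, allowing duplicates changes nothing, and Theorem 4.3 applies. Otherwise $b\le|X|\le g$, and Lemma 6.1 applies. The case $g=0$ is the Disjoint problem. ∎

## 7 Conclusion and Future Work

For the additive diversity problems, the tour number determines the data complexity of every self-join-free CQ. Under bounded fractional hypertree width, it also determines the parameterized complexity of every minor-closed class of query graphs. Long paths contribute nothing to the exponent, while closing them into cycles makes the problems W[1]-hard.

Three questions remain open. First, is Diverse$_{\rm sum}$ with distinct answers fixed-parameter tractable in $k$ alone for bounded tour number? We do not know this even for path queries, since exchanging tails can create duplicates. Second, can Algorithm 4.2 be derandomized? Third, what happens for individual queries that are not rigid? The star $\bigwedge_{i\le m}E(x,y_i)$ has tour number $m$ for $m\ge2$, yet finding disjoint answers to it is just bipartite matching. A classification with self-joins will therefore need a suitable notion of core.

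## References

- [AMPR24] M. Arenas, T. C. Merkl, R. Pichler, C. Riveros. Towards tractability of the diversity of query answers: Ultrametrics to the rescue. arXiv:2408.01657, 2024.
- [AMPR25] M. Arenas, T. C. Merkl, R. Pichler, C. Riveros. Query answering under volume-based diversity functions. arXiv:2509.11929, 2025.
- [ANR16] M. Abo Khamis, H. Q. Ngo, A. Rudra. FAQ: Questions asked frequently. PODS 2016.
- [BHKK17] A. Björklund, T. Husfeldt, P. Kaski, M. Koivisto. Narrow sieves for parameterized paths and packings. *J. Comput. Syst. Sci.* 87, 2017.
- [CM15] H. Chen, S. Mengel. A trichotomy in the complexity of counting answers to conjunctive queries. ICDT 2015.
- [EKW24] E. Eiben, T. Koana, M. Wahlström. Determinantal sieving. SODA 2024.
- [FKU24] R. Funayama, Y. Kobayashi, T. Uno. Parameterized complexity of finding dissimilar shortest paths. arXiv:2402.14376, 2024.
- [Gav74] F. Gavril. The intersection graphs of subtrees in trees are exactly the chordal graphs. *J. Combin. Theory Ser. B* 16, 1974.
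- [GM14] M. Grohe, D. Marx. Constraint solving via fractional edge covers. *ACM Trans. Algorithms* 11, 2014.
- [GV85] I. Gessel, G. Viennot. Binomial determinants, paths, and hook length formulae. *Adv. Math.* 58, 1985.
- [HKK+22] T. Hanaka, Y. Kobayashi, K. Kurita, S. W. Lee, Y. Otachi. Computing diverse shortest paths efficiently: A theoretical and experimental study. AAAI 2022.
- [KW91] D. J. Kleitman, D. B. West. Spanning trees with many leaves. *SIAM J. Discrete Math.* 4, 1991.
- [Len83] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Math. Oper. Res.* 8, 1983.
- [Lin73] B. Lindström. On the vector representations of induced matroids. *Bull. London Math. Soc.* 5, 1973.
- [Mar10] D. Marx. Approximating fractional hypertree width. *ACM Trans. Algorithms* 6, 2010.
- [MPS25] T. C. Merkl, R. Pichler, S. Skritek. Diversity of answers to conjunctive queries. *Log. Methods Comput. Sci.* 21(1), article 9, 2025.
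- [NSS95] M. Naor, L. J. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. FOCS 1995.
- [RS21] E. Robeva, J.-B. Seby. Multi-trek separation in linear structural equation models. *SIAM J. Appl. Algebra Geom.* 5, 2021.
- [Sli10] A. Slivkins. Parameterized tractability of edge-disjoint paths on directed acyclic graphs. *SIAM J. Discrete Math.* 24, 2010.
- [Tov84] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* 8, 1984.
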